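# When Is the Load Bound Exact under Age of Information Constraints? Forbidden Slacks and an Exchange-based Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sources with integer age of information (AoI) constraints $d_n\le D$ need at least $\lceil\rho\rceil$ channels, where $\rho=\sum_n1/d_n$ is their load. We ask when a large system attains this bound exactly. We first prove that no feasible scheduler on $K$ channels has slack $K-\rho$ strictly between $0$ and $1/D^2$, whereas slack $1/(D(D-1))$ does occur. We then show that, for a fixed set of constraint values that each occur often enough, feasibility depends on the slack alone. For independent constraints uniform on $\{2,\dots,D\}$, the probability that the optimum exceeds the bound converges as the number of sources grows. For large $D$, the limit is $\Omega((D\log D)^{-3/2})$, and an explicit exchange scheduler shows that it is $O(1/(D\log D))$. In the same limit, the best division of the sources into integer-load and consecutively divisible groups misses the bound with probability $\Omega(1/\log D)$.

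## I. Introduction

A fusion center that monitors many sensors often needs a hard limit on the age of information (AoI) of each one. Channels are costly, so it is important to know how few of them can enforce these limits. A source with constraint $d_n$ uses at least a fraction $1/d_n$ of a channel. This gives the lower bound $K_{\rm LB}=\lceil\rho\rceil$, where $\rho=\sum_n 1/d_n$.

The problem is also known as windows scheduling, and as pinwheel scheduling on one channel. Bar-Noy and Ladner [3] showed that $\rho+O(\log\rho)$ channels suffice as $\rho$ grows. One channel suffices if $\rho\le5/6$ [4], or if $\rho\le1$ and there are only two distinct constraints [5]. Fetik [6] determined, up to logarithmic factors, the slack that guarantees one-channel feasibility in terms of the smallest constraint. Deciding feasibility is NP-hard in general [7]. These results do not determine whether a typical large system needs exactly $K_{\rm LB}$ channels.

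Our starting point is the work of Wang, Sun, Sun, Zhou and Niu [1]. They attain $K_{\rm LB}$ for harmonic constraints, and for unions of two harmonic vectors with integer total load. Their two-step grouping algorithm (TGA) combines such groups with the consecutively divisible schedulers of Aion [2]. In their simulations with 300 sources and constraints uniform on $\{2,\dots,10\}$, TGA exceeds $K_{\rm LB}$ by $0.094$ channels on average. Is such a residual gap forced by the problem, or is it caused by grouping? We show that some gap is forced, and that grouping incurs a much larger one when the range of constraints is wide.

Our contributions are as follows. Here $D$ is the largest constraint.

- We prove that every feasible slack $K-\rho$ is either $0$ or at least $1/D^2$ (Theorem 1). This holds for all integer constraints and all $K$, and is sharp up to the factor $D/(D-1)$. To our knowledge it is new even for one channel. The forbidden interval widens when many large primes divide the denominator of the load (Theorem 2).
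- We construct an exchange scheduler (ES). If each of the $v$ distinct values $u$ occurs at least $(v-2)u$ times, ES is optimal for every integer load (Theorem 3). If moreover the values are $2,\dots,D$, it handles every slack above a threshold of order $1/(D\log D)$ (Theorem 5). For any fixed set of values with sufficiently large multiplicities, the slack alone decides feasibility (Theorem 4).
- For the random constraints of [1], we let the number of sources tend to infinity. For large $D$, the optimum misses $K_{\rm LB}$ with probability between $\Omega((D\log D)^{-3/2})$ and $O(1/(D\log D))$. Grouped schedulers, including TGA, miss it with probability $\Omega(1/\log D)$ (Theorem 6).

Section II gives the model, and Section III restates it in terms of transmission counts. Section IV derives the forbidden slacks, and Section V presents ES. Section VI treats random constraints, and Section VII concludes.

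## II. System Model

We use the model of [1]. There are $N$ sources and $K$ reliable channels, and each channel carries at most one update per slot. A slot of one channel is a *resource block*. Source $n$ has a constraint $d_n\in\mathbb Z^+$, which is met when the source transmits at least once in every $d_n$ consecutive slots. Let $K^\star$ be the least number of channels that meets all constraints. It is enough to consider cyclic schedulers [1, Lemma 2], which we extend periodically to all $t\in\mathbb Z$.

Let $U$ be the set of distinct constraints, and put $v=|U|$, $D=\max U$ and $L=\operatorname{lcm}U$. The case $v=1$ is solved by round robin, so we assume $v\ge2$. The $o_u$ sources with constraint $u$ form *class* $u$. The *load* and the *slack* are
$$\rho=\sum_{u\in U}\frac{o_u}{u},\qquad \delta=K-\rho .$$
Both are multiples of $1/L$. Let $P$ be the set of primes in $U$ that exceed $D/2$. Such a prime divides no other element of $U$. We write $\|x\|$ for the distance from $x$ to the nearest integer. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

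## III. Problem Formulation and Analysis

Our problem is to decide when $K^\star=K_{\rm LB}$. Sources in one class can take turns, so only the number of blocks given to each class matters. It is useful to allow these numbers to be negative.

**Definition 1.** Let $\boldsymbol o=(o_u)_{u\in U}$ and $K$ be integers of any sign. A *plan* for $(\boldsymbol o,K)$ is a family of sequences $X_u:\mathbb Z\to\mathbb Z$ with periodic increments $x_u(t)=X_u(t)-X_u(t-1)$, such that for all $t$ and $u$,
$$\sum_{u\in U}X_u(t)=Kt,\qquad X_u(t)-X_u(t-u)\ge o_u .$$
Its slack is $K-\sum_u o_u/u$.

The sum of plans for $(\boldsymbol o,K)$ and $(\boldsymbol o',K')$ is a plan for $(\boldsymbol o+\boldsymbol o',K+K')$.

**Lemma 1.** *$K$ channels suffice if and only if there is a plan for $(\boldsymbol o,K)$ with all $x_u(t)\ge0$.*

*Proof.* Given a cyclic scheduler, let $x_u(t)$ count the blocks of class $u$ in slot $t$, with idle blocks credited to class $D$. Set $X_u(0)=0$. This is a plan.

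Conversely, give $x_u(t)$ blocks of slot $t$ to class $u$, and hand them to its sources in a fixed rotating order. Any $u$ consecutive slots contain at least $o_u$ of these blocks, so they serve every source of the class. If a source receives several blocks in one slot, the extra ones stay idle. ∎

For a plan with slack $\delta$, put $y_u(t)=X_u(t)-o_ut/u$. Then
$$\sum_u y_u(t)=\delta t,\qquad s_u(t):=y_u(t)-y_u(t-u)\in\{0,1,2,\dots\}.\tag{1}$$
Let $\delta_u$ be the mean increment of $y_u$. The mean of $s_u$ is $u\delta_u$, so
$$\delta_u\ge0,\qquad \sum_u\delta_u=\delta.\tag{2}$$
The window surpluses $s_u$ also appear in [6], where Fourier analysis is used to show that specially constructed instances are infeasible. We use them to obtain conditions on every instance.

## IV. Forbidden Slacks

The following lemma bounds a single surplus in terms of the average slack. It uses the classical device of testing against a band-limited function, here a difference of two Fejér kernels.

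**Lemma 2.** *Let $y_1,\dots,y_n:\mathbb Z\to\mathbb R$ have bounded increments and satisfy $\sum_i y_i(t)=\beta t+\gamma$. Suppose that $y_i(t)\ge y_i(t-w_i)$ for all $i,t$, where $w_i\in\{1,\dots,D\}$. Then, for all $i$ and $\tau$:*

*(a) $y_i(\tau)-y_i(\tau-w_i)\le\beta D^2$;*

*(b) if $w_i=1$, then $y_i(\tau)-y_i(\tau-D)\le5\beta D$.*

*Proof.* By translation, take $\tau=0$. Let
$$f(t)=\left(\frac{\sin(\pi t/D)}{\pi t/D}\right)^2,\quad f(0)=1,\qquad g(t)=f(t)-f(t+D).$$
The Fourier transform of $f$ is $D\max\{0,1-D|\xi|\}$. For $1\le w\le D$, it vanishes at every nonzero multiple of $1/w$. Poisson summation therefore gives
$$\sum_{k\in\mathbb Z}f(t+kw)=\frac Dw,\qquad \sum_{k\in\mathbb Z}g(t+kw)=0.\tag{3}$$
We have $g(0)=1$ and $g(-D)=-1$, and elsewhere
$$g(t)=\frac{D^2\sin^2(\pi t/D)}{\pi^2}\left(\frac1{t^2}-\frac1{(t+D)^2}\right).$$
Thus $g(t)\ge0$ for $t\ge-D/2$, $g(t)\le0$ for $t\le-D/2$, and $g$ decays like $|t|^{-3}$. By (3), we can define
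$$\Psi_w(t)=\sum_{k\ge0}g(t+kw)=-\sum_{k\ge1}g(t-kw).$$
Use the first expression for $t\ge-D/2$ and the second for $t<-D/2$. They show that $\Psi_w\ge0$, that $\Psi_w(0)\ge1$, and that $\Psi_w$ decays like $t^{-2}$.

Since $g(t)=\Psi_w(t)-\Psi_w(t+w)$, summation by parts gives
$$\sum_{t\in\mathbb Z} g(t)y(t)=\sum_{t\in\mathbb Z}\Psi_w(t)\big(y(t)-y(t-w)\big)\tag{4}$$
for every $y$ with bounded increments. The boundary terms vanish because $y$ grows at most linearly.

Note that $\Psi_D=f$. Taking $y(t)=t$ and $w=D$ in (4), and using (3), we get $\sum_t t\,g(t)=D^2$. Also $\sum_tg(t)=0$. Applying (4) to each $y_i$ and adding yields
$$\beta D^2=\sum_i\sum_t\Psi_{w_i}(t)\big(y_i(t)-y_i(t-w_i)\big).\tag{5}$$
Every term on the right is nonnegative, and keeping one term with $t=0$ proves (a).

For (b), we have $\Psi_1(t)=\sum_{j=t}^{t+D-1}f(j)$. If $-D<t\le0$, this sum has at least $D/2$ terms with $|j|\le D/2$, and each of them is at least $4/\pi^2$. Hence $\Psi_1(t)\ge D/5$. Keeping these $D$ values of $t$ in (5) proves (b). ∎

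**Theorem 1.** *If $K$ channels suffice for integer AoI constraints that are at most $D$, then $\delta=0$ or $\delta\ge1/D^2$.*

*Proof.* Take a plan from Lemma 1. By (2), $\delta\ge0$, and if $\delta>0$ then some $s_u(\tau)$ is positive. It is an integer, so (1) and Lemma 2(a) give $1\le s_u(\tau)\le\delta D^2$. ∎

For sharpness, take $D\ge3$, with $D-2$ sources of constraint $D-1$ and one source of constraint $D$. Round robin serves them on one channel with slack $1/(D(D-1))$. The trivial lower bound on a positive slack is $1/L$, which can be exponentially small in $D$.

**Example 1.** The constraints $[2,3,3,5,5,5,5]$ have load $2-\frac1{30}$. Since $\frac1{30}<\frac1{25}$, two channels are not enough. The load bound remains unattainable after adding any collection of sources with constraints at most $5$ and integer total load.

We next show that more slack is needed when many large primes divide the denominator of the load. As in the large sieve, the proof exploits the spacing of fractions with denominators at most $D$.

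**Theorem 2.** *Let $m$ be the number of $p\in P$ with $p\nmid o_p$. If $K$ channels suffice, then*
$$\delta\ge\frac{c\sqrt m}{D^2\log D}$$
*for an absolute constant $c>0$.*

*Proof.* We may assume $\delta\le1/(12D)$, since otherwise the claim follows from $m\le D$. Take a plan, and put $r=\delta D^2$ and $\eta=1/(2D^2)$. The sequences $z_u(t)=y_u(t)-\delta_ut$ are periodic and sum to zero. Write them as finite Fourier sums $z_u(t)=\sum_\theta\hat z_u(\theta)e^{2\pi i\theta t}$, with $\theta\in\mathbb R/\mathbb Z$. Let $\lambda_u(\theta)=\|u\theta\|/u$, the distance from $\theta$ to the nearest multiple of $1/u$.

*Step 1: frequencies far from the multiples of $1/u$.* Fix $u$ and $t$, and consider the sequences $j\mapsto y_w(t+ju)$ for $w\in U$. Their sum has slope $\delta u$. By (1), the one with $w=u$ is nondecreasing, and each other one is nondecreasing along steps of length $w$. Lemma 2(b) gives $y_u(t)-y_u(t-Du)\le5\delta uD$. So for every $k\ge1$ with $ku\le D^2$,
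$$0\le y_u(t)-y_u(t-ku)\le5\delta uD\lceil k/D\rceil\le10r .$$
This difference has mean $ku\delta_u$, so its variance over a period is at most $10r\,ku\delta_u$. By Parseval's identity,
$$\sum_\theta4\sin^2(\pi ku\theta)\,|\hat z_u(\theta)|^2\le10r\,ku\,\delta_u.\tag{6}$$

To each $\theta$ with $\lambda_u(\theta)\ge\eta$, assign the power of two $k\ge1$ with $\frac14<ku\lambda_u(\theta)\le\frac12$. Then $ku\le D^2$ and $4\sin^2(\pi ku\theta)\ge2$. By (6), the sum of $\lambda_u|\hat z_u|^2$ over the frequencies assigned to one $k$ is at most $\frac52r\delta_u$. There are $O(\log D)$ values of $k$, so
$$W:=\sum_u\ \sum_{\theta:\,\lambda_u(\theta)\ge\eta}\lambda_u(\theta)|\hat z_u(\theta)|^2=O(r\delta\log D).$$
In particular,
$$\sum_{p\in P}\ \sum_{\theta:\,\lambda_p(\theta)\ge\eta}|\hat z_p(\theta)|^2\le W/\eta=O(r^2\log D).\tag{7}$$

*Step 2: frequencies near the nonzero multiples of $1/p$.* For $p\in P$, let $M_p$ be the set of $\theta$ with $\|\theta-a/p\|<\eta$ for some $a\in\{1,\dots,p-1\}$. Take such $\theta$ and $a$, and let $u\in U\setminus\{p\}$. Since $p\nmid u$, we have $\lambda_u(a/p)\ge1/(pu)\ge2\eta$. Hence
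$$\lambda_u(\theta)\ge\tfrac12\lambda_u(a/p)\ge\eta .$$
As $\lambda_p<\eta$ on $M_p$, the sets $M_p$ are disjoint. Each nonzero residue modulo $p$ occurs at most twice in $U$, so
$$\sum_{u\ne p}\frac1{\lambda_u(\theta)}\le4D\sum_{j=1}^{p-1}\frac1{\|j/p\|}=O(D^2\log D).$$
Apply the Cauchy–Schwarz inequality to $\hat z_p=-\sum_{u\ne p}\hat z_u$. For $\theta\in M_p$ it gives
$$|\hat z_p(\theta)|^2\le O(D^2\log D)\sum_{u\ne p}\lambda_u(\theta)|\hat z_u(\theta)|^2 .$$
By disjointness,
$$\sum_{p\in P}\sum_{\theta\in M_p}|\hat z_p(\theta)|^2\le O(D^2\log D)\,W=O(r^2\log^2D).\tag{8}$$

*Step 3: integrality.* Let $p\in P$ with $p\nmid o_p$. Choose $1\le k<p$ with $ko_p\equiv\lfloor p/2\rfloor\pmod p$, so that $\|ko_p/p\|\ge1/3$. We have $z_p(t)-z_p(t-k)\in\mathbb Z-ko_p/p-k\delta_p$ and $0\le k\delta_p\le1/12$. Thus $|z_p(t)-z_p(t-k)|\ge1/4$ for all $t$, and
$$\frac1{16}\le\sum_\theta4\sin^2(\pi k\theta)|\hat z_p(\theta)|^2.\tag{9}$$
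If $\|\theta\|<\eta$, then $\sin^2(\pi k\theta)\le\sin^2(\pi p\theta)$. By (6), these frequencies contribute at most $10rp\delta_p$ to (9). Every other frequency lies in $M_p$ or has $\lambda_p(\theta)\ge\eta$. Summing (9) over the $m$ primes and using (7) and (8), we obtain
$$m/16\le10rD\delta+O(r^2\log^2D)=O(r^2\log^2D).$$
Since $r=\delta D^2$, this is the claim. ∎

## V. Exchange Scheduler

Two classes can share channels through complementary floor sequences. This is the idea behind the two-value theorem of [5] as proved in [4]. ES runs one such exchange for every pair of classes simultaneously.

### A. Construction

**Definition 2.** $E_U$ is the set of all sums $\sum_{u<w}k_{uw}/\operatorname{lcm}(u,w)$, where $u,w\in U$ and the $k_{uw}$ are nonnegative integers.

> **Algorithm 1: Exchange Scheduler (ES)**
>
> **Input:** Integers $\boldsymbol o,K$ and a representation $\delta=\sum_{u<w}k_{uw}/\operatorname{lcm}(u,w)\in E_U$ of their slack.
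>
> **Output:** A plan for $(\boldsymbol o,K)$.
>
> 1. For each pair $u<w$, choose integers $a_{uw},a_{wu}$ with $\frac{a_{uw}}u+\frac{a_{wu}}w=-\frac{k_{uw}}{\operatorname{lcm}(u,w)}$.
> 2. Set $c_D=K$, and $c_u=0$ for $u\neq D$. Let $e_u=o_u-c_uu-\sum_{w\ne u}a_{uw}$ denote the current residual of class $u$.
> 3. For each $w\in U\setminus\{\min U\}$, in decreasing order, find integers $n_u$ with $\frac{e_w}w=\sum_{u<w}\frac{n_u}{\gcd(u,w)}$. For each $u<w$, add $\frac{n_uw}{\gcd(u,w)}$ to $a_{wu}$ and subtract $\frac{n_uu}{\gcd(u,w)}$ from $a_{uw}$.
> 4. Return $X_u(t)=c_ut+\sum_{w>u}\left\lfloor\frac{a_{uw}t}u\right\rfloor-\sum_{w<u}\left\lfloor\frac{a_{wu}t}w\right\rfloor$.

**Lemma 3.** *For any integers $\boldsymbol o,K$ with slack in $E_U$, ES returns a plan with $x_u(t)>o_u/u-(v-1)$ for all $u,t$.*

*Proof.* Line 1 is possible by Bézout's identity. After Line 2, $\sum_ue_u/u=\rho-K+\delta=0$. Line 3 preserves each sum $a_{uw}/u+a_{wu}/w$, so it preserves this equation.

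When $w$ is reached, all larger classes have residual zero. Hence $e_w/w=-\sum_{u<w}e_u/u$, and the reduced denominator of $e_w/w$ divides
$$\gcd\big(w,\operatorname{lcm}_{u<w}u\big)=\operatorname{lcm}_{u<w}\gcd(u,w).$$
Therefore the integers $n_u$ exist, and the update makes $e_w=0$. The last residual vanishes because $\sum_u e_u/u=0$. At the end,
$$o_u=c_uu+\sum_{w\ne u}a_{uw},\qquad \frac{a_{uw}}u+\frac{a_{wu}}w\le0.\tag{10}$$

Each floor in Line 4 occurs once with each sign, so $\sum_uX_u(t)=Kt$. The increments are periodic. Over $u$ slots, $\lfloor a_{uw}t/u\rfloor$ increases by exactly $a_{uw}$, while $\lfloor a_{wu}t/w\rfloor$ increases by at most $\lceil ua_{wu}/w\rceil\le-a_{uw}$. By (10), $X_u(t)-X_u(t-u)\ge o_u$, so the output is a plan.

Finally, the increment of each of the $v-1$ floors in $X_u$ differs from its mean by less than $1$. The mean of $x_u$ is at least $o_u/u$, which gives the stated bound. ∎

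**Theorem 3.** *Suppose $o_u\ge(v-2)u$ for every $u\in U$. If $K-\rho\in E_U$, then $K$ channels suffice. In particular, $K^\star=\rho$ if $\rho$ is an integer.*

*Proof.* Lemma 3 gives integers $x_u(t)>-1$, so Lemma 1 applies. ∎

For $v=2$ the condition on $o_u$ is empty, and we recover the two-value results of [5] and [1, Lemma 4]. For $v=3$ some condition is necessary: $[2,3,6]$ has load $1$ but is infeasible on one channel [4].

### B. Dependence on the Slack Alone

The next theorem parallels Gomory's asymptotic theory of integer programs [8], where sign constraints also become irrelevant for large right-hand sides.

**Theorem 4.** *For each $U$ there are a number $B_U$ and a set $S_U\supseteq E_U$ with the following properties. The set $S_U$ is closed under addition and consists of all but finitely many nonnegative multiples of $1/L$. Whenever all $o_u\ge B_U$,*
$$K^\star=\min\{K\in\mathbb Z:\ K-\rho\in S_U\}.$$

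*Proof.* Let $S_U$ be the set of slacks of all plans on $U$. It is closed under addition, and its elements are nonnegative by (2). By Lemma 1, it contains the slack of every feasible system. Every multiple of $1/L$ is the slack of some integers $(\boldsymbol o,K)$, so $E_U\subseteq S_U$ by Lemma 3.

The greatest common divisor of the integers $L/\operatorname{lcm}(u,w)$ divides every $L/u$, and hence equals $1$. Thus $E_U$ omits only finitely many nonnegative multiples of $1/L$.

It remains to show that every slack $\delta\in S_U$ is feasible when the $o_u$ are large. For $\delta\in E_U$, this is Theorem 3. For each of the finitely many other $\delta$, fix a plan with slack $\delta$, say for $(\boldsymbol o',K')$ with increments $x'_u$. If $(\boldsymbol o,K)$ has slack $\delta$, then $(\boldsymbol o-\boldsymbol o',K-K')$ has slack $0$. Add its ES plan to the fixed plan. The result is a plan for $(\boldsymbol o,K)$ with
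$$x_u(t)>\frac{o_u-o'_u}u-(v-1)+\min_\tau x'_u(\tau).$$
For a suitable $B_U$, the right side is nonnegative in all these finitely many cases, and Lemma 1 applies. ∎

**Example 2.** For $U=\{2,3,5\}$, the set $E_U$ is generated by $\frac2{30},\frac3{30},\frac5{30}$, and Theorem 1 excludes $\frac1{30}$. So if $o_u\ge u$ for each $u$, then $K^\star=K_{\rm LB}+1$ when $K_{\rm LB}-\rho=\frac1{30}$, and $K^\star=K_{\rm LB}$ otherwise.

### C. Consecutive Constraint Values

To represent a given slack in $E_U$, we remove prime powers from its denominator one at a time. This technique comes from the theory of Egyptian fractions [9].

**Theorem 5.** *Let $U=\{2,\dots,D\}$ with $D\ge3$, and let $Q$ be the number of prime powers $p^e\le D$ with $p\ge5$ and $e\ge1$. Then $E_U$ contains every multiple of $1/L$ that is at least*
$$\Delta_D=48Q/D^2=O\big(1/(D\log D)\big).$$
*Consequently, if $o_u\ge(D-3)u$ for all $u$, then $K^\star=K_{\rm LB}$ unless $0<K_{\rm LB}-\rho<\Delta_D$.*

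*Proof.* Start with a multiple $R\ge\Delta_D$ of $1/L$. Process the $Q$ prime powers $q=p^e$ in decreasing order of $p$ and, for each $p$, in decreasing order of $e$. We maintain the following invariant: when $q$ is reached, the reduced denominator of $R$ divides $L$, has no prime factor above $p$, and is not divisible by $pq$.

Choose $i,j\ge0$ maximal with $3^iq\le D$ and $2^jp\le D$, and put $u=3^iq>D/3$. For each integer $n$ with $p/2<n<p$ and $3\nmid n$, put $w_n=2^jn$. Then $w_n\in U$, $w_n>D/4$ and $\gcd(u,w_n)=1$. So $1/(uw_n)$ is a generator of $E_U$ and is less than $12/D^2$. At least half of any two or more consecutive integers are not multiples of $3$, so there are at least $(p-1)/4$ choices of $n$.

The rationals $qR$ and $q/(uw_n)=1/(3^i2^jn)$ have denominators prime to $p$, so they have residues modulo $p$. The residues of the latter are distinct and nonzero. Let $A$ consist of these residues and $0$. The Cauchy–Davenport theorem states that $|A+B|\ge\min\{p,|A|+|B|-1\}$ for nonempty $A,B\subseteq\mathbb Z/p\mathbb Z$. Since $4(|A|-1)+1\ge p$, it gives $A+A+A+A=\mathbb Z/p\mathbb Z$.

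We can therefore subtract at most four generators $1/(uw_n)$ from $R$ so that $qR\equiv0\pmod p$. Now $q$ no longer divides the denominator of $R$. Each $uw_n$ divides $L$ and has no prime factor above $p$, so the invariant persists.

In total we subtract at most $\Delta_D$, so the final $R$ is nonnegative. Its denominator divides $2^a3^b$, where $2^a$ and $3^b$ are the largest powers of $2$ and $3$ in $U$. Hence $R$ is a nonnegative multiple of the generator $1/\operatorname{lcm}(2^a,3^b)$. Chebyshev's estimate gives $Q=O(D/\log D)$, and the last statement follows from Theorem 3. ∎

### D. Remarks

ES does not reach every feasible slack. The constraints $[3,5,7,8,8]$ are met on one channel by repeating the source sequence
$$1,3,2,1,4,5,1,2,3,1,4,2,1,5.$$
The slack is $62/840$. The generators of $E_U$, in units of $1/840$, are $15,21,24,35,40,56$, and no sum of these equals $62$. Thus $S_U$ can be larger than $E_U$. This is why we need Theorem 2, which applies to all schedulers.

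## VI. Results for Random AoI Constraints

In this section $U=\{2,\dots,D\}$ with $D\ge3$. We first bound the performance of grouping.

**Definition 3.** A scheduler is *grouped* if it divides the sources into groups with separate channels, where each group is of one of two types:

1. It has integer load and uses that many channels.
2. Its sources have real intervals $0<l_n\le d_n$ which, when sorted, have integer consecutive ratios. It uses at least $\sum_n1/l_n$ channels.

Let $K_G$ be the least number of channels used by a grouped scheduler.

The first step of TGA produces groups of type 1. Its second step, Aion, and the scheduler GD of [1] produce groups of type 2. All of them use at least $K_G$ channels.

**Lemma 4.** $\displaystyle K_G-\rho\ge\frac1{2D+1}\sum_{p\in P}\|o_p/p\|$.

*Proof.* Consider a group with slack $\sigma$ and with $b_p$ sources of constraint $p$. By the triangle inequality for $\|\cdot\|$, it suffices to prove $\sum_{p\in P}\|b_p/p\|\le(2D+1)\sigma$. For type 1, the integer load forces $p\mid b_p$ for each $p\in P$, so the sum is zero.

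For type 2, scale all $l_n$ up by a common factor until $l_n=d_n$ for some source. Call the sources with $l_n=d_n$ *tight*. If $h$ is the constraint of a tight source, each $l_n$ equals $kh$ or $h/k$ for some integer $k$. So $1/l_n$ is a fraction with denominator at most $D$. Every source that is not tight therefore has $1/l_n-1/d_n\ge1/(Dd_n)$. These differences sum to at most $\sigma$, so such sources have total load at most $D\sigma$.

If no tight source has its constraint in $P$, the claim follows. Otherwise some tight source has constraint $p\in P$. Then all tight sources do, because no other value in $U$ is a divisor or multiple of $p$. The sources outside class $p$ thus have load $\ell\le D\sigma$. Since $b_p/p+\ell+\sigma$ is an integer, $\|b_p/p\|\le\ell+\sigma$. The other primes contribute at most $\ell$, and the total is at most $(2D+1)\sigma$. ∎

**Theorem 6.** *Fix $D\ge3$, and let $d_1,\dots,d_N$ be independent and uniform on $U=\{2,\dots,D\}$. Then*
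$$\lim_{N\to\infty}\Pr[K^\star>K_{\rm LB}]=\varepsilon_D:=\frac{\#\{0\le n<L:\ n/L\notin S_U\}}L .$$
*There are absolute constants $c,C>0$ such that, for all sufficiently large $D$,*
$$\frac c{(D\log D)^{3/2}}\le\varepsilon_D\le\frac C{D\log D},\qquad \liminf_{N\to\infty}\Pr[K_G>K_{\rm LB}]\ge\frac c{\log D}.$$

*Proof.* As $N$ grows, the vector $(o_u\bmod u)_{u\in U}$ performs a random walk on $\prod_u\mathbb Z/u\mathbb Z$. Each Fourier coefficient of one step is an average of numbers $e^{2\pi ij_u/u}$ over $u\in U$. It has modulus $1$ only if these numbers are all equal. Their common value is then both a square root and a cube root of unity, so the character is trivial. Hence the walk converges to the uniform distribution.

The map $\boldsymbol o\mapsto\rho\bmod1$ is a homomorphism from this group onto $(\frac1L\mathbb Z)/\mathbb Z$. So $\delta_0=K_{\rm LB}-\rho$ becomes uniform on $\{0,\frac1L,\dots,\frac{L-1}L\}$. All $o_u$ exceed $B_U$ with probability tending to $1$, and Theorem 4 gives the limit. Theorem 5 then gives $\varepsilon_D\le\Delta_D$.

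In the limiting distribution, the variables $\|o_p/p\|$ for $p\in P$ are independent, lie in $[0,\frac12]$, and have means at least $2/9$. By Hoeffding's inequality, their sum is at least $|P|/8$ except with probability $e^{-\Omega(|P|)}$. When it is at least $|P|/8$, the number $m$ in Theorem 2 is at least $|P|/4$. Theorem 2 and Lemma 4 then give, for an absolute $c'>0$,
$$\delta_0<\frac{c'\sqrt{|P|}}{D^2\log D}\ \Rightarrow\ K^\star>K_{\rm LB},\qquad \delta_0<\frac{|P|}{8(2D+1)}\ \Rightarrow\ K_G>K_{\rm LB}.$$
In the limit, $\Pr[\delta_0<a]\ge a$ for $0\le a\le1$. The prime number theorem gives $|P|=\Theta(D/\log D)$, so the exceptional probability is negligible and both lower bounds follow. ∎

For small $D$, Theorems 1 and 3 give explicit values. In the table, slacks are measured in units of $1/L$.

| $D$ | $L$ | Generators of $E_U$ used | Excluded by Theorem 1 | $\varepsilon_D$ |
|---|---|---|---|---|
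| 5 | 60 | 3, 4, 5 | 1, 2 | $1/30$ |
| 6 | 60 | 2, 3 | 1 | $1/60$ |
| 10 | 2520 | 28, 35, 36, 40, 45, 60 | 1, …, 25 | between $25/2520$ and $74/2520$ |

For the last row, the following sums of generators represent all nonzero residues modulo $28$:

35, 36, 40, 45, 60, 70, 71, 72, 75, 76, 80, 81, 85, 90, 95, 105, 106, 107, 110, 111, 115, 117, 121, 125, 130, 142, 150.

Adding multiples of $28$ to these numbers $n$ and to $0$ misses only $\sum_n\lfloor n/28\rfloor=74$ nonnegative integers, all below $150$. In particular, $K^\star\le K_{\rm LB}+1$ once all $o_u\ge7u$. Since $K^\star-K_{\rm LB}\le v$ always holds [1, Lemma 3], the mean gap of the optimum converges to $\varepsilon_{10}\in[0.0099,\,0.0294]$.

The mean gap reported for TGA in [1] is $0.094$. That figure is for $N=300$, where our multiplicity condition is not yet met, so the numerical comparison is only indicative.

## VII. Conclusion

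This paper studied when the load bound on the number of channels is exact under integer AoI constraints. A positive slack below $1/D^2$ is never feasible, so a residual gap persists in arbitrarily large random systems when $D\ge5$. When every constraint value occurs often enough, the slack alone decides feasibility, and every integer load is attainable. For uniform constraints with large $D$, the limiting probability of an extra channel is smaller for ES than for any grouped scheduler by a factor $\Omega(D)$.

Two questions remain open. Our bounds on $\varepsilon_D$ differ by a factor of order $\sqrt{D\log D}$, and we do not know its true order. Also, the multiplicity $B_U$ in Theorem 4 is not explicit, unlike those in Theorems 3 and 5.
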